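# Polynomial-time list estimation up to the erasure limit for linear systems with spectrum in an annular sector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the free response of a linear time-invariant system of order $n$ from $T$ samples, many of which may have been overwritten at adversarially chosen instants. The eigenvalues are assumed to lie in a fixed annular sector $e^{-S}\le|\lambda|\le e^{S}$, $|\arg\lambda|\le\theta<\pi$. They may be unknown, repeated or arbitrarily close. For every fixed $\alpha>\theta/\pi$ we construct a deterministic polynomial-time estimator which, on horizons $T\ge(2n)^c$, returns at most $T^c$ signals. This list approximates every response that fits $\alpha T$ of the samples. The error is at most $e^{cT}$ times the dense noise level and does not depend on the outliers. The threshold $\theta/\pi$ is sharp for this class: below it no finite list suffices, even if the model and the corrupted instants are known. For a known observable rational model with $\theta<\pi/2$, and on the same horizons, we obtain a polynomial-time resilient state estimator for every number of outliers for which a resilient estimator exists. The constant $c$ and the degree of the running time depend on $(\theta,S,\alpha)$ and are very large.

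## I. Introduction

**Context.** The measurements of a cyber-physical system can be lost or overwritten in transit. Kircher, Bako, Blanco and Benallouch [1] model this by a noise which is sparse in time and arbitrary in amplitude. They call an estimator resilient if its error is insensitive to those amplitudes.

Their analysis leaves two gaps. First, the best guarantee belongs to the $\ell_0$ estimator, which minimizes the number of unexplained samples, and no efficient algorithm is given for it. Second, their estimators are set-valued and succeed experimentally with 60% of random outliers, yet all the guarantees stop below one half. We ask how many adversarial outliers a set-valued estimator can withstand if the set is to be small and efficiently computable.

**Related works.** For attacks on a fixed set of sensors, identifiability is characterized in [2], and reconstruction is NP-hard in general [3]. For attacks that move in time, the convex estimators of [1] require a concentration condition which is stronger than identifiability.

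With an unknown model, the question is Prony's problem with outliers. The list decoder of Kaltofen and Pernet [4] corrects about $T/(2n)$ errors in the worst case, up to a logarithmic factor. Kaltofen and Yang [5] correct $r$ errors from $\lfloor 4r/3+2\rfloor n$ samples. Low-rank Hankel methods [6]–[8] rely on incoherence, with either random outlier locations or an outlier fraction that decreases with the order. Chen and De [9] efficiently handle any fraction below $1/2$ of randomly located outliers. Discrete Turán–Nazarov inequalities [10] give stability once the clean instants are known.

Our construction borrows from algebraic list decoding. Interpolation with multiplicities is due to Guruswami and Sudan [11]. Interpolation in *unobserved derivatives*, which is the content of Lemma 3, comes from recent work on decoding Reed–Solomon codes up to capacity [12], [13]. We reprove the version we need. Solving the resulting differential equation by power series follows Kopparty [14]. These works concern exact polynomial codewords. Our signals are only approximately polynomial, and outliers can hide below any fixed approximation error.

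**Contributions.** Fix an annular sector of half-angle $\theta<\pi$ and a number $\alpha>\theta/\pi$. Let the horizon be at least a sufficiently large fixed power of $2n$.

1. All responses with spectrum in the sector that fit $\alpha T$ samples can be listed in polynomial time, up to an error $e^{O(T)}$ times the dense noise (Theorem 1). Neither the model nor any separation of the modes is needed.
2. This fails for $\alpha<\theta/\pi$, even if the outliers are flagged (Proposition 1). Over this class, the tolerable fraction of adversarial outliers therefore equals the tolerable fraction of lost samples, namely $1-\theta/\pi$. For a sampled plant, the clean samples need only exceed the Nyquist rate on average.
3. For a known observable rational model in the class, the $\ell_0$ estimator of [1] is computable in polynomial time whenever its optimal cost is at most $(1-\alpha)T$ (Theorem 2). If $\theta<\pi/2$, the exact resilience limit of each such system is attained in polynomial time (Corollary 1).

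The main new tools are a noise-tolerant list decoder for holomorphic functions and a refinement scheme which reaches any accuracy while branching a bounded number of times.

**Outline.** Section II states the problem. Section III constructs the estimator and Section IV proves its resilience. Section V treats known models and Section VI concludes. Two technical proofs are in the appendix.

**Notation.** We set $\mathbb T=\{0,\dots,T-1\}$ and $\partial=d/dz$. For a function $g$, $\|g\|=\max_{|z|\le1}|g(z)|$. A complex number is called rational if its real and imaginary parts are rational. Polynomial time refers to the bit length of the input, which is always rational.

## II. The Resilient List Estimation Problem

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t+s_t,\qquad t\in\mathbb T,\tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. Here $w_t,v_t$ are bounded dense noises and $s_t$ contains the outliers. Put $M_t=CA^t$. As in [1], the effect of $w_t$ over a finite horizon can be counted as dense output noise. Thus $y_t$ is close to $M_tx_0$ whenever $s_t=0$. Until Section V we consider one scalar output.

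Fix $\theta\in[0,\pi)$ and $S\ge0$. An exponential polynomial $f(z)=\sum_jp_j(z)e^{\zeta_jz}$ has *exponents* $\zeta_j$ and *order* $\sum_j(1+\deg p_j)$. Let $\mathcal V_n$ be the set of those of order at most $n$ with $|\operatorname{Re}\zeta_j|\le S$ and $|\operatorname{Im}\zeta_j|\le\theta$. Every scalar free response of (1) is the restriction to $\mathbb T$ of an element of $\mathcal V_n$, provided that the eigenvalues of $A$ satisfy
$$e^{-S}\le|\lambda|\le e^S,\qquad|\arg\lambda|\le\theta.\tag{2}$$

**Definition 1.** A *list estimator* maps data $y\in\mathbb C^T$ and a noise level $\nu>0$ to a finite set $\mathcal E(y,\nu)\subset\mathbb C^T$. It is *$\alpha$-resilient with gain $\Gamma$* if, for every $f\in\mathcal V_n$ such that $|y_t-f(t)|\le\nu$ at $\alpha T$ or more instants, some $\hat f\in\mathcal E(y,\nu)$ satisfies
$$\max_{t\in\mathbb T}|\hat f_t-f(t)|\le\Gamma\nu .$$

**Problem.** Determine the values of $\alpha$ for which such an estimator exists and can be computed in polynomial time.

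**Proposition 1 (Erasure limit).** *If $0<\alpha<\theta/\pi$, then for all large enough $n$ and $T$ no list estimator is $\alpha$-resilient with finite gain. This remains true if the model and the clean instants are given.*

*Proof.* Choose integers with $\alpha<k/m\le\theta/\pi$ and let $f(z)=\prod_{j=1}^k\sin(\pi(z-j)/m)$. This real signal lies in $\mathcal V_{k+1}$, has $f(0)\ne0$, and vanishes on $k$ residue classes modulo $m$. For large $T$, all multiples of $f$ agree with $y=0$ on the same set of at least $\alpha T$ instants. They form an unbounded set. ∎

## III. Construction of the Estimator

The estimator improves a current guess $h$ in rounds. In each round it decodes the residual $y-h$ near a few well-placed instants, called anchors. It then refits one group of modes at each anchor.

### A. Some conventions for the analysis

From now on $\theta/\pi<\alpha\le1$. By slightly enlarging $\theta$ and $S$, we may take them rational. Fix $\beta<\alpha$ and a rational $\delta\in(0,1/2]$ such that
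$$\vartheta:=(\theta+\delta)/\pi<\beta,$$
and put $\Delta=\beta-\vartheta$. Fix a rational $\varepsilon\in(0,1)$ with $2\varepsilon\log(e/\varepsilon)\le\Delta/2$. Set
$$q=\lceil2S/\delta\rceil+3,\qquad L=\Big\lfloor\frac{(\alpha-\beta)T}{4q+4}\Big\rfloor,\qquad\rho=\lfloor T^{1/c_1}\rfloor,\qquad\tau=2^{-15\rho},$$
where the constant $c_1\ge2$ is fixed in the proof of Proposition 2.

All constants depend only on $(\theta,S,\alpha)$. We write $X\lesssim X'$ for $X\le T^{O(n)}X'$. We assume $T\ge(2n)^c$, with $c$ chosen last. This makes $T$ as large as needed and $(n\log T)/\rho$ as small as needed.

Let
$$b(z)=\exp(\delta|\operatorname{Re}z|+\theta|\operatorname{Im}z|)\le e^{4|z|}.$$
We denote by $\mathcal G(R)$ the set of functions holomorphic on $|z|\le R$ and bounded there by $b$.

### B. Anchors

Call $Z\subset\mathbb Z$ *dense* if
$$\sum_{t\in Z}\log^+\frac R{|t|+1}\ \ge\ 2\beta(R-1-\log R)\qquad\text{for all }1\le R\le L.\tag{3}$$

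**Lemma 1 (Existence of anchors).** *Let $G\subset\mathbb T$ with $|G|\ge\alpha T$. There are integers $L\le t_1<\dots<t_q<T-L$, with gaps at least $2L$, such that each $Z_i=G-t_i$ is dense.*

*Proof.* Let
$$U(x)=\sum_{t\in G}|x-t|-\beta\int_0^T|x-t|\,dt,\qquad m=|G|-\beta T.$$
Outside $[0,T]$ the slopes of $U$ are $\pm m$. On $(0,T)\setminus G$ we have $U''=-2\beta<0$. Hence, for $|p|<m$, the function $U(x)-px$ attains its global minimum at a point of $G$. The derivative $U'$ jumps by $2$ at such a point, so one point serves an interval of slopes $p$ of length at most $2$. There are therefore at least $m\ge(4q+4)L$ minimizers. Among them we can select $q$ with the stated range and gaps.

At a selected point $x$, and for $0<s\le L$, the inequality $U(x+s)+U(x-s)\ge2U(x)$ reads
$$\sum_{t\in G}(s-|t-x|)_+\ge\beta\int_{\mathbb R}(s-|t|)_+\,dt .$$
The kernel $\log^+(R/(|t|+1))$ is convex and nonincreasing in $|t|$. It is thus a positive mixture of the kernels $(s-|t|)_+$ with $s\le R$. Its integral is $2(R-1-\log R)$, which gives (3). ∎

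**Lemma 2 (Zeros force smallness).** *Let $Z$ be dense, $R\in\{\rho,L\}$ and $1\le k\le R$. Let $F$ be holomorphic with $|F|\le Mb^\ell$ on $|z|\le R+1$. If $F$ vanishes to order $\kappa$ at all but at most $k$ points of $Z\cap[-R,R]$, then*
$$\log\|F\|\le\log M+2R(\ell\vartheta-\kappa\beta)+2\kappa k\log\frac{eR}k+O(\ell+\kappa\log R).$$

*Proof.* Apply Jensen's formula on the circle of radius $R$ centered at $z$, where $|z|\le1$. The mean of $\log b$ on this circle is $2\vartheta R+O(1)$. A zero $t$ lowers the bound by at least $\kappa\log^+(R/(|t|+1))$. Now use (3). The omitted points account for at most $2\sum_{j\le k}\log(R/j)\le2k\log(eR/k)$ of that sum. ∎

Small errors at the samples can be removed by interpolation. If $|e_t|\le e^{-10R}$ for the integers $|t|\le R$, then
$$\Big|\sum_te_t\frac{\sin\pi(z-t)}{\pi(z-t)}\Big|\le(2R+1)e^{-10R+2\pi R}\le e^{-3R}\qquad(|z|\le2R).\tag{4}$$
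Subtracting such a sum, and applying Lemma 2 with $\ell=\kappa=1$ and $k=\varepsilon\rho$, gives the following implication for dense $Z$:
$$g\in\mathcal G(2\rho),\ \ |g|\le\tau\text{ at all but at most }\varepsilon\rho\text{ points of }Z\cap[-\rho,\rho]\quad\Longrightarrow\quad\|g\|\le e^{-\Delta\rho}.\tag{5}$$

### C. The local decoder

For a polynomial $Q(z,Y_0,\dots,Y_d)$, write $Q[g](z)=Q(z,g(z),\dots,g^{(d)}(z))$. The next lemma says that a zero of order $\kappa$ can be imposed at a cost much smaller than $\kappa$ per monomial. It is proved in Appendix A.

**Lemma 3 (After [12], [13]).** *Let $\gamma>1$ and $\varepsilon_0>0$. There exist integers $d$, $\kappa$ and $\ell\le\gamma^4\kappa$, a $\mathbb C[z]$-module $\mathcal M$ spanned by $E$ monomials $Y^m$ of degree at most $\ell$, and ideals $\mathcal I(t,u)\ni(z-t)^\kappa$ for $t,u\in\mathbb C$, such that:*

*(i) if $Q\in\mathcal I(t,u)$ and $g$ is holomorphic near $t$ with $g(t)=u$, then $Q[g]$ vanishes to order $\kappa$ at $t$;*

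*(ii) $\mathcal M\cap\mathcal I(t,u)$ has codimension at most $\omega:=\varepsilon_0\kappa E$ in $\mathcal M$.*

*These ideals are translates, in $z$ and $Y_0$, of one ideal with rational generators.*

We fix $\gamma>1$ with $\gamma^4\vartheta<\beta$ and take $\varepsilon_0=(\beta-\gamma^4\vartheta)/5$. Then $d,\kappa,\ell,E$ are constants.

Let $u=(u_t)_{|t|\le L}$ be rational data. Call a pair $(g,Z)$ *compatible* with $u$ if $g\in\mathcal G(2L)$, $Z$ is dense, and $|g(t)-u_t|\le e^{-10L}$ on $Z\cap[-L,L]$. Let $\bar g$ be the Taylor polynomial of $g$ at $0$ of degree $L$. Cauchy's estimates on $|z|=L$ give
$$|g-\bar g|\le e^{-3L}\qquad(|z|\le2).\tag{6}$$

**Lemma 4 (An approximate differential equation).** *From $u$ one can compute in polynomial time a nonzero $Q=\sum_m\Lambda_m(z)Y^m\in\mathcal M$, of degree $O(L)$ in $z$, such that every compatible pair satisfies*
$$\|Q[\bar g]\|\le e^{-\varepsilon_0L}\max_m\|\Lambda_m\|.$$

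*Proof.* Let $\mathcal M'$ be the intersection of $\mathcal M$ with all $\mathcal I(t,u_t)$, $0<|t|\le L$. We first show that $\mathcal M'$ has an element which is not too small at $0$.

Identify $\mathcal M$ with $\mathbb C[z]^E$. Triangularizing multiplication by $z$ on $\mathcal M/\mathcal M'$ gives a chain of submodules from $\mathcal M$ down to $\mathcal M'$. Each successive quotient is $\mathbb C[z]/(z-t)$ for some $0<|t|\le L$, and each $t$ occurs at most $\omega$ times.

Suppose one module of the chain is $\Theta(z)\mathbb C[z]^E$. The next is $\{\Theta p:\ v^*p(t)=0\}$ for some unit vector $v$. As in the classical Schur–Potapov factorization, it has the basis matrix
$$\Theta(z)\Big(I-vv^*+\frac{z-t}{3L}\,vv^*\Big).$$
The new factor has norm at most $1$ on $|z|\le2L$. Its determinant at $0$ has modulus $|t|/(3L)$. Starting from $I$, we reach a basis $\Theta$ of $\mathcal M'$ which has degree at most $2L\omega$, has norm at most $1$ on $|z|\le2L$, and satisfies
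$$|\det\Theta(0)|\ge\big(L!/(3L)^L\big)^{2\omega}\ge e^{-5L\omega}.$$
By Hadamard's inequality, some column of $\Theta(0)$ has norm at least $e^{-5\varepsilon_0\kappa L}$. After rescaling, that column has $\Lambda_m(0)=1$ for some $m$, and all its entries are $O(e^{5\varepsilon_0\kappa L})$ on $|z|\le2L$.

To compute $Q$, minimize the mean of $\sum|\Lambda_m|^2$ on $|z|=2L$ over the elements of $\mathcal M'$ that have degree at most $2L\omega$ and some $\Lambda_m(0)=1$. This amounts to $E$ rational least squares problems. By Cauchy's formula, the minimizer has $|\Lambda_m|=O(e^{5\varepsilon_0\kappa L})$ on $|z|\le L+1$. It also has $\max_m\|\Lambda_m\|\ge1$.

Let $(g,Z)$ be compatible. By (4) there is $\tilde g$, within $e^{-3L}$ of $g$ on $|z|\le2L$, with $\tilde g(t)=u_t$ on $Z\cap[-L,L]$. Its derivatives up to order $d$ are $O(b)$ on $|z|\le L+1$. Lemma 3(i) and Lemma 2 with $k=1$ give
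$$\log\|Q[\tilde g]\|\le5\varepsilon_0\kappa L+2\kappa L(\gamma^4\vartheta-\beta)+O(\log L)=-5\varepsilon_0\kappa L+O(\log L).$$
By (6), replacing $\tilde g$ by $\bar g$ changes $Q[\cdot]$ by $O(e^{-3L})\max_m\|\Lambda_m\|$ on the unit disc. ∎

We will use the following result on cylindrical algebraic decomposition [15], [16]. Consider first-order formulas over the reals, built from polynomials with rational coefficients in a *fixed* number of variables. One can compute an algebraic sample point for every realizable pattern of truth values of the formulas. The time is polynomial in their size, degrees and bit lengths. The number of points is polynomial in the number and degrees of the polynomials.

For a polynomial $p$, let
$$\operatorname{Fit}(p)=\{t\in\mathbb Z:\ |t|\le\rho,\ |p(t)-u_t|\le\tau\}.$$

**Proposition 2 (Local list decoding).** *From $u$ one can compute in polynomial time a list of $T^{O(1)}$ polynomials $p$, together with the sets $\operatorname{Fit}(p)$, such that $|p|=O(b)$ on $|z|\le2\rho$. For every compatible $(g,Z)$, some listed $p$ has $\operatorname{Fit}(p)\supset Z\cap[-\rho,\rho]$.*

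*Proof.* Take $Q$ from Lemma 4. For the analysis, scale it so that $\max_m\|\Lambda_m\|=1$. Fix a compatible pair and put $N=1000\rho$.

*Step 1: a nondegenerate equation.* Let $\mathcal P$ be the set of polynomials obtained from $Q$ by deleting some terms $\Lambda_mY^m$ and then taking any number of partial derivatives in the $Y_j$. Its size is at most an integer constant $c_2$. We now fix $c_1=2c_2+5$. With $\eta_j=\exp(-N^{2j})$, Lemma 4 gives $\|Q[\bar g]\|\le\eta_{c_2+2}$.

For some $1\le j\le c_2+1$, none of the numbers $\|P[\bar g]\|$, $P\in\mathcal P$, lies in $(\eta_{j+1},\eta_j]$. Call $P$ *small* if $\|P[\bar g]\|\le\eta_{j+1}$, and *large* otherwise.

Each $m!\Lambda_m$ belongs to $\mathcal P$. Delete from $Q$ the terms for which it is small. The result $P_0$ is nonzero. It satisfies $\|P_0[\bar g]\|=O(\eta_{j+1})\le\eta_j$, so it is small. Differentiate $P_0$ repeatedly with respect to the highest $Y$-variable still present. This ends at $m!\Lambda_m$ for a retained $m$, which is large.

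Hence there is a small $P\in\mathcal P$, with highest variable $Y_i$, such that $H=\partial P/\partial Y_i$ is large. The polynomial $H[\bar g]$ has degree $O(L)$. By Bernstein's inequality, some point $z_1\in L^{-2}\mathbb Z[\sqrt{-1}]$ of the unit disc satisfies
$$|H[\bar g](z_1)|\ge\eta_j/2.\tag{7}$$

*Step 2: a family of bounded dimension.* Let $\mathcal D=\partial_z+\sum_{k\ge0}Y_{k+1}\partial_{Y_k}$ be the total derivative. For $k\ge1$,
$$\mathcal D^kP=H\,Y_{i+k}+P_k(z,Y_0,\dots,Y_{i+k-1}).\tag{8}$$
Here $P_k$ has degree at most $\ell$ in $Y$. By Bernstein's inequality, the norms of its coefficients sum to at most $L^{O(k)}$. Define
$$\mathcal X_0=\partial_z+\sum_{k<i}Y_{k+1}\partial_{Y_k},\qquad\mathcal X=\mathcal X_0-\frac{\mathcal X_0P}H\,\partial_{Y_i},\qquad\varphi_k=\mathcal X^kY_0.$$
Then $\varphi_k=Y_k$ for $k\le i$. For $k\le N$, the expression $H^{2k}\varphi_k$ is a polynomial in $(z,Y_0,\dots,Y_i)$ of degree $O(NL)$, computable in polynomial time.

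The substitution $Y_k\mapsto\varphi_k$ turns $\mathcal D$ into $\mathcal X$. Since $\mathcal XP=0$, it makes (8) vanish. For $\xi\in\mathbb C^{i+1}$ with $H(z_1,\xi)\ne0$, put
$$p_\xi(z)=\sum_{k\le N}\varphi_k(z_1,\xi)\frac{(z-z_1)^k}{k!}.$$

*Step 3: the family approximates $g$.* Let $\xi^\star=(\bar g^{(k)}(z_1))_{k\le i}$ and
$$\epsilon_k=\max_{l\le i+k}|\varphi_l(z_1,\xi^\star)-\bar g^{(l)}(z_1)|,$$
so that $\epsilon_0=0$. Let $1\le k\le N$. Evaluated at the derivatives of $\bar g$ at $z_1$, expression (8) equals $(P[\bar g])^{(k)}(z_1)$. This has modulus at most $L^{O(N)}\eta_{j+1}$.

These derivatives are bounded by $L^{O(N)}$. Within distance $1$ of them, $P_k$ therefore has Lipschitz constant $L^{O(N)}$. Subtract the two evaluations of (8) and use (7). As long as $\epsilon_{k-1}\le1$, we get
$$\epsilon_k\le L^{O(N)}\eta_j^{-1}(\epsilon_{k-1}+\eta_{j+1})\le\tfrac12\eta_j^{-2}(\epsilon_{k-1}+\eta_{j+1}),$$
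where the second inequality uses $\log L=o(N)$. By induction,
$$\epsilon_k\le\eta_j^{-2k}\eta_{j+1}\le e^{-N^3}\qquad(k\le N).$$

By (6), the Taylor coefficients of $p_{\xi^\star}$ and $g$ at $z_1$ thus differ by at most $2e^{-N^3}$ up to degree $N$. The $k$-th coefficient of $g$ is at most $e^{4N+4}N^{-k}$, and $|z-z_1|\le N/400$ when $|z|\le2\rho$. Therefore
$$|p_{\xi^\star}-g|\le2e^{-N}\le\tau/2\qquad(|z|\le2\rho).\tag{9}$$

*Step 4: enumeration.* Choose an integer-valued function $\tilde b$, constant on unit squares, with $2b\le\tilde b=O(b)$. Consider the following conditions on $\xi$:

- $H(z_1,\xi)\ne0$;
- $|p_\xi(z)|\le\tilde b(z)$ for all $|z|\le2\rho$;
- $|p_\xi(t)-u_t|\le\tau$, one condition for each integer $|t|\le\rho$.

They involve at most $2d+4$ real variables. For each realizable truth pattern in which the first two conditions hold, compute a sample point $\xi$ and list $p_\xi$. Do this for every $P\in\mathcal P$ that involves $Y$ and for every grid point $z_1$.

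By (9), $\xi^\star$ satisfies the first two conditions, and it satisfies the third for all $t\in Z\cap[-\rho,\rho]$. So does the sample point with the same pattern. ∎

### D. Groups of modes

For a *shift* $j\in\{0,\dots,n\}$ and $1\le i\le q$, define $\sigma_i=-S+(i-2)\delta+j\delta/(n+1)$ and
$$\Omega_i=\{\zeta:|\operatorname{Re}\zeta-\sigma_i|\le\tfrac\delta2-\tfrac2T,\ |\operatorname{Im}\zeta|\le\theta\},$$
$$\Omega_i^+=\{\zeta:|\operatorname{Re}\zeta-\sigma_i|\le\tfrac\delta2-\tfrac1T,\ |\operatorname{Im}\zeta|\le\theta+\tfrac1T\}.$$
An exponent of $f\in\mathcal V_n$ lies outside $\bigcup\Omega_i$ for at most one shift. Hence some shift is *adapted* to $f$, meaning that all its exponents lie in $\bigcup\Omega_i$.

If $g$ has exponents in $\bigcup\Omega_i^+$, we write $g=\sum g_i$, where $g_i$ collects the exponents in $\Omega_i^+$. Put $[g]_t=\max_{k<2n}|g^{(k)}(t)|$. The following lemma is proved in Appendix B.

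**Lemma 5 (Estimates without separation).**

*(a) If $g$ has order at most $2n$ and exponents in $\bigcup\Omega_i^+$, then $[g_i]_t\lesssim[g]_t$. Moreover, for $|\operatorname{Im}z|\le T$,*
$$|g_i(t+z)|\lesssim[g_i]_t\exp\big(\sigma_i\operatorname{Re}z+\tfrac\delta2|\operatorname{Re}z|+\theta|\operatorname{Im}z|\big).$$

*(b) Let the shift be adapted to $f\in\mathcal V_n$. Suppose we are given a rational $\eta>0$ and rational numbers within $\eta$ of $f^{(k)}(t)$, $k<2n$. Then one can compute in polynomial time a signal $\tilde f$ of order at most $n$ with exponents in $\bigcup\Omega_i^+$, and its components $\tilde f_i$, such that $[f-\tilde f]_t\lesssim\eta$.*

Given $t_1<\dots<t_q$, let $\Psi$ be the convex piecewise linear function with $\Psi(t_1)=0$ whose slope changes from $\sigma_i-\delta/2$ to $\sigma_i+\delta/2$ at $t_i$, and nowhere else.

A *guess* is a sum $h=\sum h_i$, where $h_i$ has order at most $n$ and exponents in $\Omega_i^+$. For an adapted shift, we say that $h$ has *level $a$* if
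$$[f_i-h_i]_{t_i}\le e^{a+\Psi(t_i)}\qquad(1\le i\le q).$$
In that case Lemma 5(a) and the convexity of $\Psi$ give, with a fixed integer $K=T^{O(n)}$,
$$|f(z)-h(z)|\le K\exp\big(a+\Psi(\operatorname{Re}z)+\theta|\operatorname{Im}z|\big)\qquad(|\operatorname{Im}z|\le T).\tag{10}$$

Put $W_i(z)=K\exp(a+\Psi(t_i)+\sigma_iz)$. If the gaps between the $t_i$ are at least $2L$, then (10) implies
$$g^{[i]}(z):=\frac{(f-h)(t_i+z)}{W_i(z)}\ \in\ \mathcal G(2L).\tag{11}$$
Since $|\Psi(t_i)|=O(T)$, we can fix $c_3$ such that
$$|W_i(t)|\ge2e^{10L+a-c_3T}\qquad(|t|\le L).\tag{12}$$

**Lemma 6 (Initialization).** *Let $f\in\mathcal V_n$, $|G|\ge\alpha T$, and $|f|\le M$ on $G$, where $M>0$. For an adapted shift and the anchors of Lemma 1, the guess $h=0$ has level $\log M+c_3T$. In particular, if $f$ vanishes on $G$, then $f=0$.*

*Proof.* Let $f\ne0$, and let $a$ be the least level of $h=0$. Suppose that $a>\log M+c_3T$. By (12), $|g^{[i]}|\le\tau$ on $Z_i\cap[-\rho,\rho]$. Then (5) and (11) give $\|g^{[i]}\|\le e^{-\Delta\rho}$. By Cauchy's estimates and Lemma 5(a),
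$$[f_i]_{t_i}\lesssim e^{a+\Psi(t_i)-\Delta\rho}.$$
Since $(n\log T)/\rho$ is small, $a-1$ is also a level, a contradiction. The last assertion follows from (10) by letting $M\to0$. ∎

### E. The list estimator

The input is $(n,y,\nu)$. Choose integers $a_0$ and $a_\star$ that exceed $\log(\|y\|_\infty+\nu)+c_3T$ and $\log\nu+c_3T$, respectively, by at most $2$.

Run the following procedure for every shift and for every tuple $(t_i)$ with the range and gaps of Lemma 1. Start from $h=0$, $a=a_0$ and $\mathcal A_i=\{-\rho,\dots,\rho\}$. The set $\mathcal A_i$ holds the instants near $t_i$ that have not been rejected. While $a>a_\star$, perform a round made of the following steps for $i=1,\dots,q$.

1. Compute $u_t=(y_{t_i+t}-h(t_i+t))/W_i(t)$ for $|t|\le L$, to accuracy $e^{-10L}/2$. Apply Proposition 2.
2. If some listed $p$ has $|\mathcal A_i\setminus\operatorname{Fit}(p)|\le\varepsilon\rho$, select one such $p$ and leave $\mathcal A_i$ unchanged. Otherwise, *branch* over all listed $p$, replacing $\mathcal A_i$ by $\mathcal A_i\cap\operatorname{Fit}(p)$.
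3. Apply Lemma 5(b) at $t_i$ to the first $2n$ derivatives at $z=0$ of $h(t_i+z)+W_i(z)p(z)$. Use a rational $\eta$ within a factor $2$ of $e^{a+\Psi(t_i)-\Delta\rho/2}$, and round the derivatives to accuracy $\eta/2$. Retain the component $\tilde f_i$.

At the end of the round, replace $h$ by the sum of the $q$ retained components and decrease $a$ by $1$.

The list $\mathcal E(y,\nu)$ consists of the final guesses of all runs, evaluated on $\mathbb T$ to accuracy $\nu$. A run is abandoned if one of its steps fails, or if it exceeds the polynomial time bound established below for the correct run.

## IV. The Resilience Property of the Proposed Estimator

**Theorem 1 (List estimation up to the erasure limit).** *Let $0\le\theta<\pi$, $S\ge0$ and $\theta/\pi<\alpha\le1$. There is $c=c(\theta,S,\alpha)$ such that, for all $n\ge1$ and $T\ge(2n)^c$, the estimator $\mathcal E$ has the following properties on rational inputs $(y,\nu)$.*

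*(i) It is $\alpha$-resilient on $\mathcal V_n$ with gain $e^{cT}$.*

*(ii) It returns at most $T^c$ signals.*

*(iii) It is deterministic and runs in polynomial time, with a degree that depends only on $(\theta,S,\alpha)$.*

*Proof.* (i) Let $f\in\mathcal V_n$ fit $y$ within $\nu$ on a set $G$ with $|G|\ge\alpha T$. Take an adapted shift and the anchors of Lemma 1. We show that some run, which we call correct, maintains the invariant
$$h\text{ has level }a,\qquad\mathcal A_i\supset Z_i\cap[-\rho,\rho]\quad\text{for all }i.\tag{13}$$
It holds initially by Lemma 6.

Suppose that (13) holds and $a>a_\star$. By (11) and (12), the pair $(g^{[i]},Z_i)$ is compatible with the data of Step 1.

If Step 2 does not branch, the selected $p$ fits all but at most $\varepsilon\rho$ points of $\mathcal A_i$, and hence of $Z_i\cap[-\rho,\rho]$. If it branches, follow the polynomial given by Proposition 2. That polynomial fits all of $Z_i\cap[-\rho,\rho]$, so the inclusion in (13) is preserved.

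In both cases $|g^{[i]}-p|\le2\tau$ at all but at most $\varepsilon\rho$ points of $Z_i\cap[-\rho,\rho]$. Also $|g^{[i]}-p|=O(b)$ on $|z|\le2\rho$. Applying (5) to a constant multiple of this difference gives
$$\|g^{[i]}-p\|=O(e^{-\Delta\rho}).$$
By Cauchy's estimates, the derivatives formed in Step 3 differ from those of $f$ at $t_i$ by $\lesssim e^{a+\Psi(t_i)-\Delta\rho}$. This is at most $\eta/2$. Lemma 5 then gives
$$[f_i-\tilde f_i]_{t_i}\lesssim e^{a+\Psi(t_i)-\Delta\rho/2}.$$
Since $(n\log T)/\rho$ is small, the new guess has level $a-1$.

At termination $a\le\log\nu+c_3T+2$. Hence (10) yields $|f-h|\le e^{O(T)}\nu$ on $\mathbb T$.

(ii) There are at most $(n+1)T^q$ initial choices. In any run, a branching at anchor $i$ removes more than $\varepsilon\rho$ elements of $\mathcal A_i$, which starts with $2\rho+1$ elements. So a run branches at most $3q/\varepsilon$ times, however many rounds it has. Each branching has $T^{O(1)}$ alternatives. There are thus $T^{O(1)}$ runs.

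(iii) A run has at most $\log(1+\|y\|_\infty/\nu)+2$ rounds. In a correct run, the numbers passed to Lemma 5(b) have modulus at most $e^{O(T)}(\|y\|_\infty+\nu)$. They are rounded to an accuracy $\eta/2\ge\nu e^{-O(T)}$. Their bit length is therefore bounded by one polynomial in all rounds.

The same then holds for each new $h_i$, which is stored through its rational exponents and its derivatives at $t_i$. Its values and derivatives elsewhere are obtained to the required precision by truncating the series of a matrix exponential. By Proposition 2 and Lemma 5(b), each round takes polynomial time. Incorrect runs are stopped at the same bound. ∎

**Remark 1.** If $S>0$ and $\alpha<1$, a gain exponential in $T$ is unavoidable for lists of polynomial size. The signals $\xi\nu e^{S(t-\lceil\alpha T\rceil)}$, $-1\le\xi\le1$, all fit $y=0$ within $\nu$ at the first $\lceil\alpha T\rceil$ instants. Their final values fill an interval of length $\nu e^{\Omega(T)}$.

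## V. State Estimation with a Known Model

We return to (1) with any number of sensors. All sensors may be corrupted at an attacked instant. Define the trimmed residual
$$J_r(x)=\min_{I\subset\mathbb T,\ |I|=T-r}\ \max_{t\in I}\|y_t-M_tx\|_\infty .$$
If at most $r$ instants are attacked, $J_r(x_0)$ is bounded linearly in the dense noises, whatever the outliers are.

**Theorem 2 (Listing the states).** *Let $\theta,S,\alpha,c$ be as in Theorem 1. Let $(A,C)$ be a rational observable pair satisfying (2), and let $T\ge(2n)^c$ and $r\le(1-\alpha)T$. From $(A,C,r)$ and rational measurements one can compute in polynomial time a finite set $\mathcal L\subset\mathbb Q^n$ such that*
$$\min_{\hat x\in\mathcal L}\|\hat x-x\|_\infty\le\Gamma J_r(x)\qquad\text{for all }x\in\mathbb R^n,$$
*where $\Gamma$ does not depend on the measurements. In particular, $\mathcal L$ contains every initial state that explains $T-r$ measurements exactly.*

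*Proof.* We write $\Gamma$ for numbers that do not depend on the measurements and whose logarithms are polynomially bounded in $T$ and the bit length of $(A,C)$.

By Lemma 6 and observability, the stacked matrix $(M_t)_{t\in I}$ is injective whenever $|I|=T-r$. Being rational, it has a pseudo-inverse of norm at most $\Gamma$. Let $x_I$ be the least squares solution on $I$. If $I$ attains $J_r(x)$, then both $\|x_I-x\|_\infty$ and $J_r(x_I)$ are at most $\Gamma J_r(x)$.

It therefore suffices to treat $x=x_I$. Then each residual $e_t=y_t-M_tx$ is zero or has norm in $[2^{-B},2^B]$, with $B$ polynomial in the input length.

Let $\mathbf c_k=(1,k,\dots,k^{n_y-1})$ for $1\le k\le Tn_y$. Any $n_y$ of these rows form a Vandermonde matrix whose inverse has norm at most $\Gamma$. So for each $t$, the inequality
$$\|e_t\|_\infty\le\Gamma|\mathbf c_ke_t|\tag{14}$$
fails for at most $n_y-1$ values of $k$. Some $k$ thus satisfies (14) for all $t$.

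Apply Theorem 1 to the data $(\mathbf c_ky_t)_t$, for every $k$ and every $\nu=2^j$ with $|j|\le B'$. Here $B'$ is a sufficiently large polynomial in the input length. For each output $\hat f$, let $I'$ consist of $T-r$ instants with the smallest values of $|\mathbf c_ky_t-\hat f_t|$. Put $x_{I'}$ in $\mathcal L$.

Consider a $k$ satisfying (14), and the least tested $\nu$ with $\nu\ge\|\mathbf c_k\|_1J_r(x)$. Some output is within $e^{cT}\nu$ of $(\mathbf c_kM_tx)_t$. On the corresponding $I'$ we have $|\mathbf c_ke_t|\le3e^{cT}\nu$, and hence $\|e_t\|_\infty\le\Gamma\nu$.

If $J_r(x)>0$, then $\nu\le\Gamma J_r(x)$. If $J_r(x)=0$, then $\nu=2^{-B'}$, which forces $e_t=0$ on $I'$. In both cases $\|x_{I'}-x\|_\infty\le\Gamma J_r(x)$. ∎

Counting the unexplained samples of each element of $\mathcal L$ gives all minimizers of the $\ell_0$ estimator, provided that its optimal cost is at most $(1-\alpha)T$.

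Following [1], let $\mu(M)$ be the least $k$ such that any $k$ of the matrices $M_t$, once stacked, have rank $n$.

**Corollary 1 (The exact resilience limit is attained efficiently).** *Fix $S\ge0$ and $\theta<\pi/2$. Let $(A,C)$ be a rational observable pair satisfying (2), and let $T\ge(2n)^{c(\theta,S,1/2)}$.*

*(i) If $2r\le T-\mu(M)$, one can compute from rational measurements, in polynomial time, an estimate with $\|\hat x-x_0\|_\infty\le\Gamma J_r(x_0)$, where $\Gamma$ does not depend on the measurements.*

*(ii) If $2r>T-\mu(M)$, no estimator has this property.*

*Proof.* (i) Since $r<T/2$, Theorem 2 applies with $\alpha=1/2$. Let $\hat x$ minimize $J_r$ over $\mathcal L$. Then $J_r(\hat x)\le\Gamma J_r(x_0)$. The sets attaining $J_r(\hat x)$ and $J_r(x_0)$ share at least $T-2r\ge\mu(M)$ instants. At those instants $\|M_t(\hat x-x_0)\|_\infty\le(\Gamma+1)J_r(x_0)$, and the corresponding stacked matrix is injective.

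(ii) Some rational $x\ne0$ has $M_tx\ne0$ at no more than $T-\mu(M)+1\le2r$ instants. Split these instants into two sets of size at most $r$. Let $y_t=M_tx$ on the first set and $y_t=0$ elsewhere. Then $J_r(x)=J_r(0)=0$, so the estimate would have to equal both $x$ and $0$. ∎

In the absence of process noise, $J_r(x_0)$ is at most the sum of the $T-r$ smallest noise norms. The trajectory $A^t\hat x$ is then resilient in the sense of [1, Definition 2]. For a sampled plant, $\theta<\pi/2$ means more than four samples per period of the fastest oscillation.

## VI. Conclusion

For linear time-invariant systems with spectrum in a fixed annular sector of half-angle $\theta$, observed over polynomially long horizons, list estimation in polynomial time withstands any fixed fraction of adversarial outliers below $1-\theta/\pi$. No larger fraction can be tolerated over this class, even when the corrupted instants are known. For known models with $\theta<\pi/2$, the $\ell_0$ resilience limit is attained in polynomial time.

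The exponents are far too large for implementation, so we report no simulations. It remains open whether the same threshold can be reached with a horizon nearly linear in $n$, or with a running-time exponent independent of $S$ and $\alpha$. Time-varying systems are not covered.

## Appendix

### A. Proof of Lemma 3

Let $d\ge2$, let $\kappa$ be a large multiple of $d$, and put
$$H_d=\sum_{j=1}^{d-1}\frac1j,\qquad w=\frac{\gamma d}{H_d},\qquad\ell=\lceil\gamma^3\kappa\rceil.$$
Let $\mathcal M$ be spanned by the monomials $Y^m$ with $|m|\le\ell$ and $\sum_{j\ge2}(j-1)m_j\le w\kappa$. Write $X=z-t$ and $U=Y_0-u$, and set
$$F=U+\sum_{j=1}^d\frac{(-X)^j}{j!}Y_j.$$
Let $\mathcal I(t,u)$ be generated by $F^{\kappa/d}$ and the monomials $X^iU^k$ with $i+k=\kappa$. If $g(t)=u$, Taylor's formula gives $F[g]=O(X^{d+1})$ and $U[g]=O(X)$. This proves (i).

For (ii), give $X$ and $U$ the weight $-1$, and give $Y_j$ the weight $j-1$ for $j\ge1$. Then $F$ is homogeneous for this weight and for the degree in $(U,Y_1,\dots,Y_d)$. It is also monic in $U$.

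Every element of $\mathcal M$ is a combination of monomials $X^iU^kY_1^{m_1}\cdots Y_d^{m_d}$ of weight at most $w\kappa$ and of degree at most $\ell$ in $(U,Y_1,\dots,Y_d)$. Taking the remainder modulo $F^{\kappa/d}$ preserves both bounds and makes $k<\kappa/d$. Monomials with $i+k\ge\kappa$ lie in the ideal. The remaining ones satisfy
$$i<\kappa,\qquad k<\kappa/d,\qquad m_1\le\ell,\qquad\sum_{j\ge2}(j-1)m_j\le(w+1)\kappa.$$
Let $V(s)$ count the vectors $(m_2,\dots,m_d)$ of nonnegative integers with $\sum(j-1)m_j\le s$. The codimension is at most
$$\frac{\kappa^2}d(\ell+1)\,V((w+1)\kappa).$$

Let $\kappa\to\infty$ with $d$ fixed, so that lattice counts are asymptotic to volumes. Then
$$\frac{V((w+1)\kappa)}{V(w\kappa)}\to\Big(1+\frac1w\Big)^{d-1}\le e^{H_d/\gamma}\le(ed)^{1/\gamma}.$$
On the simplex $\sum(j-1)m_j\le w\kappa$, the mean of $m_2+\dots+m_d$ is $w\kappa H_d/d=\gamma\kappa$. By Markov's inequality, this sum is at most $\gamma^2\kappa$ on a fraction at least $1-1/\gamma$ of the simplex. Each such lattice point admits at least $(\gamma^3-\gamma^2)^2\kappa^2/2$ choices of $(m_0,m_1)$. Hence
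$$\limsup_{\kappa\to\infty}\frac{\text{codimension}}{\kappa E}\le\frac{2\gamma^3}{(1-1/\gamma)(\gamma^3-\gamma^2)^2}\cdot\frac{(ed)^{1/\gamma}}d,$$
uniformly in $(t,u)$. Since $\gamma>1$, the right side is below $\varepsilon_0$ for large $d$. Fix such a $d$, and then a large $\kappa$. ∎

### B. Proof of Lemma 5

Let $g$ be annihilated by $\prod_{j=1}^m(\partial-\zeta_j)$, where $m\le2n$ and $|\zeta_j|=O(1)$. Let $\Phi$ be holomorphic and bounded by $M$ on the union of the closed discs of radius $1/(4T)$ around the $\zeta_j$. Newton's interpolation formula gives
$$\Phi(\partial)g=\sum_{k<m}\Phi[\zeta_1,\dots,\zeta_{k+1}]\prod_{j\le k}(\partial-\zeta_j)\,g.$$
Hermite's contour formula on the boundary of that union bounds the divided differences by $mM(4T)^k$. Therefore
$$|(\Phi(\partial)g)(t)|\lesssim M\max_{k<m}|g^{(k)}(t)|.\tag{15}$$

(a) The sets $\Omega_i^+$ are at least $2/T$ apart. For the first bound, apply (15) with $\Phi(\zeta)=\zeta^k$ near $\Omega_i^+$ and $\Phi=0$ near the other sets, for each $k<2n$. For the second bound, apply (15) to $g_i$ with $\Phi(\zeta)=e^{\zeta z}$, which acts as translation by $z$.

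(b) Let $d_k$, $k<2n$, be the given numbers. By linear programming, find a monic polynomial $\chi=\sum\chi_j\zeta^j$ of degree $n$ with
$$|\chi_j|\lesssim1,\qquad\Big|\sum_j\chi_jd_{j+k}\Big|\lesssim\eta\quad(k<n).$$
This is feasible, because $f$ has a monic annihilator of degree $n$ with bounded roots. Roots can be approximated to any precision in polynomial time [17]. At the cost of doubling the bounds, we may thus assume that the roots of $\chi$ are rational.

Factor $\chi=\chi_{\rm in}\chi_{\rm out}$, where $\chi_{\rm in}$ collects the roots in $\bigcup\Omega_i^+$. The roots of $\chi_{\rm out}$ are at distance at least $1/T$ from the exponents of $f$. The signal $\chi(\partial)f$ has order at most $n$, and its first $n$ derivatives at $t$ are $\lesssim\eta$. Applying (15) to it with $\Phi=\zeta^k/\chi_{\rm out}$ gives
$$[\chi_{\rm in}(\partial)f]_t\lesssim\eta.$$

Let $\tilde f$ solve $\chi_{\rm in}(\partial)\tilde f=0$ with $\tilde f^{(k)}(t)=d_k$ for $k<\deg\chi_{\rm in}$. For $k<2n$, divide $\zeta^k=Q_k\chi_{\rm in}+R_k$. The coefficients of $Q_k$ and $R_k$ are $e^{O(n)}$, since the roots of $\chi_{\rm in}$ are bounded. Then
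$$(f-\tilde f)^{(k)}(t)=\big(Q_k(\partial)\chi_{\rm in}(\partial)f\big)(t)+\big(R_k(\partial)(f-\tilde f)\big)(t),$$
and both terms are $\lesssim\eta$. The components $\tilde f_i$ are obtained by rational linear algebra. ∎

## References

[1] A. Kircher, L. Bako, E. Blanco, and M. Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714.

[2] H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 2014.

[3] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. arXiv:2101.01827.

[4] E. L. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. arXiv:1403.3594.

[5] E. L. Kaltofen and Z.-H. Yang. Sparse interpolation with errors in Chebyshev basis beyond redundant-block decoding. arXiv:1912.05719.

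[6] Y. Chen and Y. Chi. Robust spectral compressed sensing via structured matrix completion. arXiv:1304.8126.

[7] H. Cai, J.-F. Cai, and J. You. Structured gradient descent for fast robust low-rank Hankel matrix completion. arXiv:2204.03316.

[8] H. Cai, L. Huang, T. Wang, and J. You. Robust spectral recovery for dynamical sampling. arXiv:2604.09477.

[9] X. Chen and A. De. Reconstruction under outliers for Fourier-sparse functions. arXiv:1907.04274.

[10] O. Friedland and Y. Yomdin. An observation on Turán–Nazarov inequality. arXiv:1107.0039.

[11] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Information Theory*, 1999.

[12] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity in the low-rate regime. Preprint, 2026 (cited from memory).

[13] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. Preprint, 2026 (cited from memory).

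[14] S. Kopparty. List-decoding multiplicity codes. *Theory of Computing*, 2015.

[15] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Computer Science* 33, 1975.

[16] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., Chapter 11. Springer, 2006.

[17] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Computation*, 2002.
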